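# Sharp approximation thresholds for the information-theoretic evaluation of soft clusterings against a hard ground truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we study how accurately a soft clustering can be evaluated in polynomial time. The distributional framework of Campagner, Ciucci and Denœux summarizes the comparison of two evidential clusterings by a lower and an upper expected distance, whose complexity was left open. We let the number of clusters be part of the input, and our negative results assume NP ⊄ BPP. Our main result concerns the variation of information from a hard ground truth: the infimum of the widths of polynomial-time confidence intervals is exactly 2 nats for the lower expectation and exactly 1 nat for the upper one. For the mutual information, both thresholds are 1 nat. The key tool is a rounding method based on the cycle lengths of random permutations. We also obtain polynomial-time approximation schemes for the normalized variation of information and the normalized mutual information, against any hard ground truth with at least two classes. When both clusterings are soft, the threshold for the lower expected variation of information lies between 2 and 4 ln 2, while the upper expectation cannot be approximated within any constant. Finally, we determine which expectations admit additive approximation schemes for the Rand index and the partition distance.

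*Key words:* Soft clustering, Evaluation, Variation of information, Approximation algorithms, Hardness of approximation

## 1. Introduction

A *hard* clustering places each object in a single cluster, whereas a *soft* clustering also records the uncertainty of the assignment. Evidential clustering [14] does so by means of mass functions, and includes rough and fuzzy clustering as special cases. Hard clusterings are usually validated by their distance from a ground truth, measured through the Rand index [22], the partition distance [13] or the variation of information [20].

Campagner, Ciucci and Denœux [8, 9, 10] showed how to carry any such distance $d$ over to soft clustering. They regard an evidential clustering as a random set of hard clusterings. The smallest and the largest compatible distance are then random variables, with expectations $\underline{\mathbb E}(d_M)$ and $\overline{\mathbb E}(d_M)$. Against a hard ground truth, these two numbers also coincide with the transport-theoretic measures of [10] (see [9, Theorem 3.6]).

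Since both expectations involve exponentially many hard clusterings, the usefulness of the framework depends on how well they can be computed. Their complexity is posed as an open problem in [9, Section 3.2]. The same article asks whether its polynomial-time algorithm for the fuzzy Rand index extends to evidential clustering, and calls for better sampling methods.

In this article, we address these questions for the three base distances of [9], with the number of clusters as part of the input. We call *threshold* of a quantity the infimum of the widths of confidence intervals that can be computed for it in polynomial time. Table 1 collects the results.

**Table 1.** Thresholds, assuming NP ⊄ BPP. Entropies are in nats. Exact computation is NP-hard, under Turing reductions, in all twelve cases.

| Base distance | Soft vs. hard, lower | Soft vs. hard, upper | Soft vs. soft, lower | Soft vs. soft, upper |
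|---|---|---|---|---|
| Variation of information | $2$ | $1$ | in $[2,\,4\ln 2]$ | $\infty$ |
| $1-\mathsf{Rand}$ | $0$ | $0$ | $0$ | $0$ |
| Partition distance | $0$ | $>0$ | $\ge 1/e$ | $>0$ |

We make three contributions. First, for a hard ground truth $G$, we find the exact thresholds of every nonnegative combination $\alpha H(C|G)+\beta H(G|C)$ of the two conditional entropies: they are $\alpha+\beta$ for the lower expectation and $\beta$ for the upper one. Second, we show that the thresholds drop to zero for the normalized variation of information and the normalized mutual information, provided that $G$ has at least two classes. Finally, we establish the remaining entries of the table, some of which we bound without determining them.

Section 2 fixes the notation and reviews earlier work. The sharp thresholds and the approximation schemes are proved in Section 3. Section 4 deals with two soft clusterings, and Section 5 with the other two base distances. Section 6 lists open problems.

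## 2. Background and Related Work

We recall the distributional framework in Section 2.1 and the base measures in Section 2.2. Section 2.3 defines thresholds and discusses known results.

### 2.1. Background on Soft Clustering

Let $X$ be a set of $n\ge2$ objects and $\Omega=\{1,\dots,k\}$ a set of clusters. A hard clustering is a map $C:X\to\Omega$; clusters may be empty. A *rough clustering* $R$ gives each object a nonempty set $R(x)\subseteq\Omega$. We say that $C$ is *compatible* with $R$ if $C(x)\in R(x)$ for all $x$, and we write $U_i=\{x: i\in R(x)\}$.

An *evidential clustering* $M$ gives each object a probability distribution $m_x$ on the nonempty subsets of $\Omega$. As an input, it is described by listing the focal sets and their rational masses. Its *distributional representation* is the law $m_M(R)=\prod_x m_x(R(x))$ on rough clusterings.

Given a function $d$ of two hard clusterings, let $d_R^l(R_1,R_2)$ and $d_R^u(R_1,R_2)$ be the minimum and the maximum of $d(C_1,C_2)$ over $C_1,C_2$ compatible with $R_1,R_2$. Following [9], we set
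$$\underline{\mathbb E}(d_M)=\mathbb E\,d_R^l(R_1,R_2),\qquad \overline{\mathbb E}(d_M)=\mathbb E\,d_R^u(R_1,R_2),$$
where $R_1\sim m_{M_1}$ and $R_2\sim m_{M_2}$ are independent. The two clusterings may use different sets of clusters. When the second is hard, we denote it by $G$ and call its nonempty clusters $G_1,\dots,G_\ell$ *classes*.

### 2.2. Clustering Comparison Measures

For hard clusterings $C_1,C_2$, the *cell* $(i,j)$ is the set of objects with $C_1(x)=i$ and $C_2(x)=j$. Its size is $n_{ij}$, and $a_i=\sum_j n_{ij}$ and $b_j=\sum_i n_{ij}$ are the cluster sizes. Entropies refer to a uniformly random object.

For rational $\alpha,\beta\in[0,1]$ with $\gamma=\alpha+\beta>0$, let
$$d_{\alpha,\beta}(C_1,C_2)=\alpha H(C_1|C_2)+\beta H(C_2|C_1)\in[0,\gamma\ln n].$$
The variation of information is $\mathrm{VI}=d_{1,1}$, and the mutual information is $\mathrm{MI}=H(C_2)-d_{0,1}$. With $\varphi(t)=t\ln t$ and $\varphi(0)=0$,
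$$n\,d_{\alpha,\beta}=\beta\sum_i\varphi(a_i)+\alpha\sum_j\varphi(b_j)-\gamma\sum_{i,j}\varphi(n_{ij}).\tag{1}$$

We will use Gibbs' inequality in the following form. If $Q(i|j)\ge0$ and $Z_j=\sum_iQ(i|j)$, then
$$H(C_1|C_2)\le\frac1n\sum_x\Big[-\ln Q\big(C_1(x)\,|\,C_2(x)\big)+Z_{C_2(x)}-1\Big].\tag{2}$$
This follows from the usual form, applied to $Q(\cdot|j)/Z_j$, and from $\ln Z_j\le Z_j-1$.

The other two base distances are
$$1-\mathsf{Rand}=\frac1{n^2}\Big(\sum_ia_i^2+\sum_jb_j^2-2\sum_{i,j}n_{ij}^2\Big),\qquad d_\pi=\frac{n-\nu}{n-1},$$
where $\nu$ is the maximum weight of a matching between the two sets of clusters, with weights $n_{ij}$.

### 2.3. Approximation Thresholds

**Definition 2.1.** A quantity is *approximable with width $w$* if a randomized polynomial-time algorithm returns, on every input, an interval of length at most $w$ that contains it with probability at least $2/3$. Its *threshold* is the infimum of such constants $w$, or $\infty$ if there is none.

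Thus, threshold $0$ means that an additive polynomial-time approximation scheme exists. If it is NP-hard to tell apart values separated by a gap $g$, the threshold is at least $g$ unless NP ⊆ BPP. For a bounded number of clusters, $d_R^l$ and $d_R^u$ can be found by enumerating the tables $(n_{ij})$ and testing each with a flow computation. The question therefore concerns unbounded $k$.

All our algorithms tolerate inverse-polynomial numerical errors. Logarithms are understood to be evaluated to this precision, with the errors absorbed in $\epsilon$.

The outer sampling loop of [9] reduces the evidential case to the rough one.

**Lemma 2.1.** *Let $0\le d\le D$, with $D$ polynomial in $n$. Suppose that a polynomial-time algorithm, given rough clusterings, returns compatible $C_1,C_2$ with $\mathbb E\,d(C_1,C_2)\le d_R^l+w$. Then a $1-\delta$ confidence interval of length $w+2\epsilon$ for $\underline{\mathbb E}(d_M)$ is obtained from $\lceil D^2\ln(2/\delta)/(2\epsilon^2)\rceil$ calls. The symmetric statement holds for $\overline{\mathbb E}(d_M)$.*

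*Proof.* Run the algorithm on independent draws of $(R_1,R_2)$ and let $\hat d$ be the average of the resulting distances. Its mean lies in $[\underline{\mathbb E}(d_M),\underline{\mathbb E}(d_M)+w]$. By Hoeffding's inequality, $[\hat d-w-\epsilon,\hat d+\epsilon]$ has the required coverage. □

For the inner problem, [9] takes the best of $s$ uniformly random compatible clusterings. It was observed in [8] that this gives intervals that are too narrow. The error can in fact be almost the whole range of the measure.

**Example 2.1.** Let $G$ have $k$ classes of equal size, let $R(x)=\Omega$ for all $x$, and let $d=\mathrm{VI}$. Then $d_R^l=0$. At most $e^{nH(C|G)}$ clusterings share the table of a given $C$, and there are at most $(n+1)^{k^2}$ tables. Moreover, $\mathrm{VI}\ge2H(C|G)$ because $H(C)\le H(G)$. Hence, with probability at least $1-s(n+1)^{k^2}e^{-\epsilon n}$, all $s$ samples have $\mathrm{VI}\ge2\ln k-2\epsilon$.

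The closest earlier result concerns *minimum entropy set cover*, introduced by Halperin and Karp [17]. In our terms, this problem asks for the minimum $h(R)$ of $H(C)$ over the clusterings compatible with $R$. Cardinal, Fiorini and Joret [11] proved that the greedy algorithm errs by at most 1 nat. Building on [15, 16], they also proved this to be optimal, by a reduction with the following gap.

**Theorem 2.1** ([11]). *For every $\epsilon>0$, given $R$ and an integer $t$, it is NP-hard to distinguish $h(R)\le\ln t$ from $h(R)\ge\ln t+1-\epsilon$.*

These results settle the variation of information when $G$ has a single class or only singleton classes. For general $G$, the entropies in (1) appear with opposite signs, and we know of no earlier constant-error algorithm. Other related work treats a single entropy under submodular constraints [5], the mutual information of rough clusterings [7], and the Rand distance when only the cluster sizes are known [19]. Finally, [9, Theorem 3.4] states that computing $d_R^l,d_R^u$ is NP-hard. Its argument writes them as 0/1 programs, which does not itself imply hardness, so we give our own reductions.

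## 3. Sharp Thresholds against a Hard Ground Truth

This section is devoted to our main result and its consequences.

**Theorem 3.1.** *Let $d=d_{\alpha,\beta}$, and let an evidential clustering be compared with a hard clustering. For every $\epsilon>0$, $\underline{\mathbb E}(d_M)$ is approximable with width $\alpha+\beta+\epsilon$ and $\overline{\mathbb E}(d_M)$ with width $\beta+\epsilon$, in time polynomial in the input size and $1/\epsilon$. Unless NP ⊆ BPP, the thresholds are exactly $\alpha+\beta$ and $\beta$, even for rough clusterings.*

In particular, the thresholds are $2$ and $1$ for the variation of information, and $1$ at both ends for the mutual information. We prove hardness in Section 3.1 and give the algorithms in Sections 3.2 and 3.3.

With a view to normalized measures, we prove slightly finer guarantees than Theorem 3.1 needs. For an integer $r\ge1$, let $\mu_r(C)$ be the fraction of objects that lie in cells of $(C,G)$ of size at most $n/r$. Each such object contributes at least $(\ln r)/n$ to the joint entropy, so
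$$\mu_1(C)=1,\qquad \mu_r(C)\le H(C,G)/\ln r\quad(r\ge2).\tag{3}$$

### 3.1. Hardness

**Proposition 3.1.** *From a rough clustering $R_0$ on a set $Y$ one can construct, in polynomial time, a rough and a hard clustering with $d_R^l=(\alpha+\beta)h(R_0)$, and another such pair with $d_R^u=\beta(\ln|Y|-h(R_0))$.*

*Proof.* Identify the clusters of $R_0$ with $\mathbb Z_k$. Let $X=Y\times\mathbb Z_k$, $G(y,j)=j$ and $R(y,j)=R_0(y)+j$. Each class carries a relabeled copy of $R_0$, so every compatible $C$ has $H(C|G)\ge h(R_0)$. Since $H(C)\le\ln k=H(G)$, also
$$H(G|C)=H(C|G)+H(G)-H(C)\ge h(R_0).$$
If $C_0$ attains $h(R_0)$, then $C(y,j)=C_0(y)+j$ has $k$ clusters of equal size and attains both bounds.

For the second pair, take $R=R_0$ and let $G$ consist of singletons. Then $d_{\alpha,\beta}(C,G)=\beta(\ln|Y|-H(C))$. □

### 3.2. Approximating the Lower Bound

For $S\subseteq X$, write $S^j=S\cap G_j$. For $x\in S$ with $G(x)=j$, let
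$$c(x,S)=\alpha\ln\frac{|G_j|}{|S^j|}+\beta\ln\frac{|S|}{|S^j|}\ \ge0 .$$
Then $d_{\alpha,\beta}(C,G)$ is the average over $x$ of $c(x,S)$, where $S$ is the cluster of $x$.

We relax the problem to a configuration linear program, in the style of [3]. A *fractional clustering* $y$ consists of a probability distribution $y_i$ on the subsets of $U_i$, for each $i$, such that the numbers $p_{xi}=\sum_{S\ni x}y_i(S)$ satisfy $\sum_ip_{xi}=1$ for every $x$. Its value is
$$\operatorname{val}(y)=\frac1n\sum_i\sum_Sy_i(S)\sum_{x\in S}c(x,S).$$
Every compatible $C$ defines a fractional clustering of value $d_{\alpha,\beta}(C,G)$.

**Lemma 3.1.** *A fractional clustering with polynomial support and value within $\epsilon$ of the minimum can be found in time polynomial in $n,k,1/\epsilon$. This remains true if, for some pairs $(i,j)$, the values of $|S|$ and $|S^j|$ on the support of $y_i$ are prescribed; infeasible prescriptions are detected.*

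*Proof.* We have
$$\sum_{x\in S}c(x,S)=\beta\varphi(|S|)+\sum_j\big(\alpha|S^j|\ln|G_j|-\gamma\varphi(|S^j|)\big).$$
Scan the objects class by class, deciding for each object of $U_i$ whether to select it. Keep as state the position in the scan, the number selected so far, and the number selected in the current class. The subsets of $U_i$ then correspond to the source-to-sink paths of an acyclic graph with $O(n^3)$ nodes. The $j$-th term above is charged on the arc that closes class $j$, and the first term on the last arc. Prescribing sizes amounts to deleting some of these arcs.

Take a unit flow in the graph of each cluster. Both $p_{xi}$ and the value are linear in the flows, so we obtain a linear program of polynomial size. Decomposing an optimal solution into paths gives $y$. □

Intuitively, one draw from each $y_i$ is not enough, because it leaves many objects uncovered. We therefore give each cluster several draws, with weights that sum to one. An object that follows a draw of weight $v$ pays an extra $\gamma\ln(1/v)$. To match Proposition 3.1, the weights must make $\ln(1/v)$ at most $1$ on average, for every $y$.

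This is achieved by *breaking a stick* of integer length $N$: remove a piece whose length is uniform in $\{1,\dots,N\}$, and repeat on the remainder until nothing is left. The lengths are distributed as the cycle lengths of a uniformly random permutation, and their scaling limit is the Poisson–Dirichlet law [2]. The recursion in the next proof is a discrete form of the classical Dickman equation.

**Lemma 3.2.** *Break a stick of length $N$ and mark each piece independently with probability $p$. Let $\Lambda$ be the length of the longest marked piece, or $0$ if there is none. Then*
$$Pr(\Lambda<m)\le\Big(\frac m{N+1}\Big)^p,\qquad m=1,\dots,N+1 .$$

*Proof.* Let $u_t$ be this probability for a stick of length $t$, so that $u_t=1$ for $0\le t<m$. Conditioning on the first piece gives
$$t\,u_t=\sum_{s=0}^{t-1}u_s-p\sum_{s=0}^{t-m}u_s .$$
Subtracting the same identity for $t-1$, we get $u_t=u_{t-1}-\frac pt u_{t-m}$ for $t\ge m$. The sequence is thus nonincreasing, so $u_{t-m}\ge u_{t-1}$ and $u_t\le(1-p/t)u_{t-1}$. Therefore
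$$u_N\le\exp\Big(-p\sum_{t=m}^N\frac1t\Big)\le\Big(\frac m{N+1}\Big)^p.\qquad\square$$

**Algorithm 1.** Stick-breaking rounding of a fractional clustering $y$, with parameter $N$.

1. Independently for each cluster $i$, break a stick of length $N$ into pieces of lengths $L_{i1},L_{i2},\dots$
2. Independently for each piece, draw $S_{it}\sim y_i$.
3. With the convention $0/0=0$, set
$$P(j|i)=\sum_t\frac{L_{it}}N\,\frac{|S_{it}^j|}{|S_{it}|},\qquad Q(i|j)=\sum_t\frac{L_{it}}N\,\frac{|S_{it}^j|}{|G_j|}.$$
4. Assign each $x$ to a cluster $i\in R(x)$ that maximizes $Q(i|G(x))^\alpha\,P(G(x)|i)^\beta$.

Call a pair $(i,j)$ *rigid* if $|S|$ and $|S^j|$ are constant on the support of $y_i$. Let $\mu_x$ be the sum of $p_{xi}$ over the $i$ for which $(i,G(x))$ is not rigid, and let $\mu(y)=\frac1n\sum_x\mu_x\le1$.

The analysis couples the sticks with a race of exponential clocks, a device used for rounding in [6] and for channel simulation in [18]. The advantage of the sticks is that the weights of each cluster sum to exactly one.

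**Proposition 3.2.** *The output $C$ of Algorithm 1 satisfies*
$$\mathbb E\,d_{\alpha,\beta}(C,G)\le\operatorname{val}(y)+\gamma\mu(y)+\gamma\,\frac{\ln(nN)+n(1+\ln n)}{N+1}.$$

*Proof.* Let $\sigma(x)\in[0,\infty]$ be minus the logarithm of the maximum in step 4. The entries $P(j|i)$ and $Q(i|j)$ vanish together, and are otherwise at least $1/(nN)$. Hence $\sigma(x)\le\gamma\ln(nN)$ whenever it is finite.

*The coupling.* Fix $x$, write $p_i=p_{xi}$, and consider only the clusters with $p_i>0$, all of which belong to $R(x)$. Mark a piece if its set contains $x$. Let $\Lambda_i$ be the length of the longest marked piece of stick $i$, or $0$ if there is none, and let $F_i$ be its distribution function.

Using fresh randomness, draw $W_i$ uniformly in $(F_i(\Lambda_i-1),F_i(\Lambda_i))$, and put $B_i=W_i^{1/p_i}$. The $W_i$ are independent and uniform in $(0,1)$. By Lemma 3.2, $W_i<((\Lambda_i+1)/(N+1))^{p_i}$, and therefore
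$$\Lambda_i\ge\lfloor(N+1)B_i\rfloor.\tag{4}$$
Let $I$ be the index of the largest $B_i$, and let $K=\lfloor(N+1)B_I\rfloor$. Since $\sum_ip_i=1$,
$$Pr(I=i,\ B_I\le v)=\int_0^vp_ib^{p_i-1}\,b^{1-p_i}\,db=p_iv .$$
Thus $I$ has law $(p_i)$, $K$ is uniform in $\{0,\dots,N\}$, and the two are independent.

*The cost of one object.* Suppose that $K\ge1$. By (4), stick $I$ has a marked piece of length at least $K$. Let $S$ be the set of its first longest marked piece. Keeping only this piece in the sums of step 3 gives
$$\sigma(x)\le c(x,S)+\gamma\ln(N/K).$$
If $(I,G(x))$ is rigid, all the pieces have the same size ratios, and so $\sigma(x)\le c(x,S)$.

The variables $I,K$ and the selected piece depend only on the lengths, the marks and the $W_i$. Given these, $S$ has law $y_I$ conditioned on containing $x$. Furthermore,
$$\mathbb E\big[\ln(N/K);\,K\ge1\big]=\frac1{N+1}\ln\frac{N^N}{N!}\le1 .$$
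Using $c\ge0$ and the independence of $I$ and $K$, we obtain
$$\mathbb E[\sigma(x);\,K\ge1]\le\sum_i\sum_{S\ni x}y_i(S)c(x,S)+\gamma\mu_x.\tag{5}$$

*The total cost.* Let $\mathcal E$ be the event that every $\sigma(x)$ is finite. For each object, the event $K=0$ has probability $1/(N+1)$. Hence $Pr(\mathcal E^c)\le n/(N+1)$, and (5) gives
$$\frac1n\sum_x\mathbb E[\sigma(x);\mathcal E]\le\operatorname{val}(y)+\gamma\mu(y)+\frac{\gamma\ln(nN)}{N+1}.$$
We always have $\sum_jP(j|i)\le1$, while $Z_j=\sum_iQ(i|j)$ has mean $|G_j|^{-1}\sum_{x\in G_j}\sum_ip_{xi}=1$. Applying (2) to both conditional entropies,
$$d_{\alpha,\beta}(C,G)\le\frac1n\sum_x\big[\sigma(x)+\alpha(Z_{G(x)}-1)\big].$$
We use this bound on $\mathcal E$, noting that $\mathbb E[Z_j-1;\mathcal E]\le1-Pr(\mathcal E)$. On $\mathcal E^c$ we use $d_{\alpha,\beta}\le\gamma\ln n$. Adding the contributions proves the claim. □

**Theorem 3.2.** *Given $R$, $G$, $r\ge1$ and $\epsilon>0$, a randomized algorithm running in time $(nk)^{O(r)}\mathrm{poly}(1/\epsilon)$ returns a compatible $C$ such that, for every compatible $C^*$,*
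$$\mathbb E\,d_{\alpha,\beta}(C,G)\le d_{\alpha,\beta}(C^*,G)+(\alpha+\beta)\mu_r(C^*)+\epsilon .$$

*Proof.* Enumerate all sets of fewer than $r$ pairs $(i,j)$, together with prescribed values of $|S|$ and $|S^j|$ for them. For each feasible prescription, apply Lemma 3.1 with accuracy $\epsilon/2$. Then run Algorithm 1, with $N$ polynomial in $n$ and $1/\epsilon$ and large enough that the last term in Proposition 3.2 is at most $\epsilon/2$. Return the best clustering found.

Fewer than $r$ cells of $C^*$ have size above $n/r$, so one prescription lists exactly these cells, with their sizes and the sizes of their clusters. It is satisfied by $C^*$, hence the corresponding $y$ has $\operatorname{val}(y)\le d_{\alpha,\beta}(C^*,G)+\epsilon/2$. Each listed pair is rigid and has $\sum_{x\in G_j}p_{xi}=n^*_{ij}$. Thus $\mu(y)\le\mu_r(C^*)$, and Proposition 3.2 concludes. □

### 3.3. Approximating the Upper Bound

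By (1), we can write $n\,d_{\alpha,\beta}(C,G)=\Psi(C)+\beta\sum_i\varphi(a_i)$, where
$$\Psi(C)=\alpha\sum_j\varphi(b_j)-\gamma\sum_{i,j}\varphi(n_{ij}).$$
Fix a possibly empty set $A$ of clusters, with prescribed sizes, and let $\mathcal C$ be the set of compatible clusterings that respect them.

The members of $\mathcal C$ are represented by integral flows in the following network:

- Each object $x$ supplies one unit and has an arc to the node $(i,G(x))$, for each $i\in R(x)$.
- Node $(i,j)$ is joined to node $i$ by $n$ parallel arcs of capacity one and costs $\gamma(\varphi(s)-\varphi(s-1))$, for $s=1,\dots,n$.
- Node $i$ has an arc to a sink, and the flow on this arc is prescribed when $i\in A$.

Since $\varphi$ is convex, a minimum-cost flow maximizes $\Psi$ over $\mathcal C$. This solves the case $\beta=0$, so we assume $\beta>0$. For $q\in\{0,\dots,n\}^k$, define
$$F(q)=\max_{C\in\mathcal C}\Big[\Psi(C)+\beta\sum_ia_i(C)\ln q_i\Big],$$
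with $\ln0=-\infty$ and $0\ln0=0$. The function $F$ is nondecreasing. It is computed in the same network by placing a profit $\beta\ln q_i$ per unit on the arc from $i$ to the sink.

The next property is a standard fact of discrete convex analysis [21]. We include a direct proof.

**Lemma 3.3.** *$F(q)+F(q')\ge F(q\vee q')+F(q\wedge q')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

*Proof.* We may assume that the right-hand side is finite. Let $f,f'$ be optimal integral flows for $q\vee q'$ and $q\wedge q'$. Decompose $f-f'$ into simple unit cycles that agree in sign with $f-f'$ on every arc. Split the cycles into two groups, and add each group separately to $f'$. This gives two flows $g,g'$ that lie between $f$ and $f'$ on every arc, and are therefore feasible. As $g+g'=f+f'$, the total cost of the parallel arcs is unchanged.

We evaluate $g$ with the profits $z=\beta\ln q$, and $g'$ with $z'=\beta\ln q'$. A unit that both $f$ and $f'$ send from $i$ to the sink earns $z_i+z_i'$ in total, before and after the exchange. The remaining units are paired by the cycles through the sink. Each such cycle pairs a unit of $f$ at some cluster $u$ with a unit of $f'$ at some cluster $v$, and these earn $\max(z_u,z'_u)+\min(z_v,z'_v)$. After the exchange they earn $z_u+z'_v$ or $z'_u+z_v$, according to the group of the cycle. One of these is at least the former amount, and we choose the group accordingly. □

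**Algorithm 2.** Local search for the upper bound.

1. Start from any $C\in\mathcal C$.
2. Let $a$ be the vector of cluster sizes of $C$. For each $i$ and each $m\in\{a_i,\dots,n\}$, let $a^{i,m}$ be $a$ with its $i$-th entry replaced by $m$, and compute a clustering $C'$ that attains $F(a^{i,m})$.
3. If some $C'$ has $d_{\alpha,\beta}(C',G)>d_{\alpha,\beta}(C,G)+\epsilon/k$, replace $C$ by $C'$ and go to step 2. Otherwise return $C$.

**Theorem 3.3.** *Given $R$, $G$, $r\ge1$ and $\epsilon>0$, a deterministic algorithm running in time $(nk)^{O(r)}\mathrm{poly}(1/\epsilon)$ returns a compatible $C$ such that, for every compatible $C^*$,*
$$d_{\alpha,\beta}(C,G)\ge d_{\alpha,\beta}(C^*,G)-\beta\mu_r(C^*)-\epsilon .$$

*Proof.* Run Algorithm 2 for every feasible prescription of fewer than $r$ cluster sizes, and return the best result. Each run makes at most $k\gamma(\ln n)/\epsilon$ improvements.

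Let $a^*$ be the size vector of $C^*$. Consider the run with $A=\{i:a_i^*>n/r\}$ and prescribed sizes $a_i^*$, so that $C^*\in\mathcal C$. Let $C$ be its output and $\Phi=n\,d_{\alpha,\beta}(C,G)$. Clearly $F(a)\ge\Phi$. From the inequality $t\ln q\le\varphi(t)+q-t$ and the stopping rule,
$$F(a^{i,m})\le n\,d_{\alpha,\beta}(C',G)+\beta(m-a_i)\le\Phi+n\epsilon/k+\beta(m-a_i).$$
Put $m_i=\max(a_i,a_i^*)$. Monotonicity and $k-1$ applications of Lemma 3.3 give
$$\begin{aligned}n\,d_{\alpha,\beta}(C^*,G)&\le F(a^*)\le F(a\vee a^*)\le\sum_iF(a^{i,m_i})-(k-1)F(a)\\&\le\Phi+n\epsilon+\beta\sum_i(m_i-a_i).\end{aligned}$$
The terms with $i\in A$ vanish in the last sum. It is therefore at most $\sum_{i\notin A}a_i^*\le n\mu_r(C^*)$. □

*Proof of Theorem 3.1.* The algorithms follow from Theorems 3.2 and 3.3 with $r=1$, together with Lemma 2.1. Their optimality follows from Proposition 3.1 and Theorem 2.1. □

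### 3.4. Normalized Measures

Information-theoretic measures are often reported in normalized form [24]. We consider
$$\mathrm{NVI}=\frac{\mathrm{VI}}{H(C,G)}\in[0,1],\qquad \mathrm{NMI}=\frac{2\,\mathrm{MI}}{H(C)+H(G)}=\frac{2(1-\mathrm{NVI})}{2-\mathrm{NVI}} .$$
By (3), the errors in Theorems 3.2 and 3.3 can be made an arbitrarily small fraction of the joint entropy. This removes the barrier of Theorem 3.1.

**Theorem 3.4.** *Let $d$ be $\mathrm{NVI}$ or $\mathrm{NMI}$, and let an evidential clustering be compared with a hard clustering having at least two classes. Then $\underline{\mathbb E}(d_M)$ and $\overline{\mathbb E}(d_M)$ have threshold $0$.*

*Proof.* NMI is a decreasing $2$-Lipschitz function of NVI. By Lemma 2.1, it therefore suffices to optimize NVI for a rough clustering, with expected error $O(\epsilon)$. We assume that $1/\epsilon$ is an integer. For $\lambda\in[0,1]$,
$$H(C,G)\,\big(\mathrm{NVI}(C,G)-\lambda\big)=d_{1-\lambda,1}(C,G)-\lambda H(G).\tag{6}$$
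For each $\lambda\in\{0,\epsilon,\dots,1\}$, apply Theorem 3.2 (to minimize) or Theorem 3.3 (to maximize) to $d_{1-\lambda,1}$, with $r=\lceil e^{8/\epsilon}\rceil$ and accuracy $\epsilon/(8n)$. Keep the output with the best NVI.

Let $C^*$ be optimal, with $\lambda^*=\mathrm{NVI}(C^*,G)$ and $H^*=H(C^*,G)$. Since $G$ has at least two classes, $H^*\ge H(G)\ge1/(2n)$. By (3), the error term in either theorem is at most $\epsilon H^*/2$.

For the maximum, take a grid point $\lambda\in[\lambda^*-2\epsilon,\lambda^*-\epsilon]$. If there is none, then $\lambda^*<\epsilon$ and any output will do. The quantity (6) is at least $\epsilon H^*$ at $C^*$, hence positive at the output $C$. So $\mathrm{NVI}(C,G)\ge\lambda^*-2\epsilon$.

For the minimum, take a grid point $\lambda\in[\lambda^*+\epsilon,\lambda^*+2\epsilon]$. Again, any output will do if there is none. Since $d_{1-\lambda,1}(C^*,G)\le H^*$, Markov's inequality shows that
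$$d_{1-\lambda,1}(C,G)\le d_{1-\lambda,1}(C^*,G)+\epsilon H^*$$
with probability at least $\epsilon/4$. On this event (6) is nonpositive at $C$, so $\mathrm{NVI}(C,G)\le\lambda^*+2\epsilon$. Repeating each run $O(\epsilon^{-1}\ln(2/\epsilon))$ times reduces the failure probability to $\epsilon$, and the expected error to $3\epsilon$. □

The exponent in this running time is $e^{O(1/\epsilon)}$, so the result is mainly of theoretical interest.

## 4. Comparing Two Soft Clusterings

We now let both clusterings be soft, and take $d=\mathrm{VI}$. The two ends of the interval then behave very differently.

### 4.1. The Lower Expectation

**Theorem 4.1.** *For two evidential clusterings, the threshold of $\underline{\mathbb E}(d_M)$ is at most $4\ln2$. It is at least $2$ unless NP ⊆ BPP.*

*Proof.* The second claim follows from Theorem 3.1. For the first, by Lemma 2.1 it suffices to consider rough clusterings $R_1,R_2$.

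Given compatible $C_1,C_2$, let $P(j|i)=n_{ij}/a_i$ and $Q(i|j)=n_{ij}/b_j$, with arbitrary distributions for empty clusters. For $x$ in cell $(i,j)$, let $w(x)=P(j|i)Q(i|j)$. Then $n\mathrm{VI}=-\sum_x\ln w(x)$.

A *move* $(i,j,\theta)$ transfers to cell $(i,j)$ every object with $i\in R_1(x)$, $j\in R_2(x)$ and $w(x)<\theta$. There are at most $n+1$ distinct moves per cell. Starting from any compatible pair, apply moves as long as one of them decreases VI by more than $\epsilon/n$. This takes polynomial time.

Consider the final pair, and use stars for an optimal pair. For each nonempty optimal cell $S^*_{ij}$, put $u=n^*_{ij}/(2a_i^*)$ and $v=n^*_{ij}/(2b_j^*)$. Let $\mathrm{VI}'$ be the value after the move $(i,j,uv)$.

We bound $\mathrm{VI}'$ by (2), after replacing $P(\cdot|i)$ by $(1-u)P(\cdot|i)+u\delta_j$ and $Q(\cdot|j)$ by $(1-v)Q(\cdot|j)+v\delta_i$, where $\delta$ denotes a point mass. For a transferred object, the new product $PQ$ is at least $uv$. For any other object, $w(x)$ shrinks by at most a factor $1-u$ if $C_1(x)=i$, and by at most a factor $1-v$ if $C_2(x)=j$. Each object of $S^*_{ij}$ is either transferred or has $w(x)\ge uv$. Hence
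$$\epsilon\ge n(\mathrm{VI}-\mathrm{VI}')\ge\sum_{x\in S^*_{ij}}\ln\frac{uv}{w(x)}+a_i\ln(1-u)+b_j\ln(1-v).$$

For $0\le t\le1/2$ we have $\ln(1-t)\ge-2t\ln2$. The values $2u$ sum to at most $1$ for each $i$, and the values $2v$ for each $j$. Summing over the at most $n$ optimal cells gives
$$n\epsilon\ge n(\mathrm{VI}-\mathrm{VI}^*)-n\ln4-2n\ln2 ,$$
that is, $\mathrm{VI}\le\mathrm{VI}^*+4\ln2+\epsilon$. □

### 4.2. The Upper Expectation

We use the hardness of *label cover*, which follows from the PCP theorem and parallel repetition [23]; see [15] for the regular form. An instance is a simple biregular bipartite graph $(A,B,E)$ with a relation $\Pi_e\subseteq\Sigma\times\Sigma$ on each edge. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all the edges, or no labeling satisfies more than $\delta|E|$ of them.

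**Theorem 4.2.** *For two rough clusterings, it is NP-hard to approximate $d_R^u$ within any additive constant. Hence the threshold of $\overline{\mathbb E}(d_M)$ is infinite unless NP ⊆ BPP.*

*Proof.* Fix $\delta<1/4$, let $s=|\Sigma|$, and fix a prime $p\ge s^2/\delta$. Using rows of a Vandermonde matrix, choose $2s^2$ linear forms $f_{\sigma\tau},g_{\sigma\tau}$ ($\sigma,\tau\in\Sigma$) on $\mathbb F_p^{2s}$, any $2s$ of which are independent.

For an edge $e$, let $h^e_{\sigma\tau}=g_{\sigma\tau}$ if $(\sigma,\tau)\in\Pi_e$, and $h^e_{\sigma\tau}=f_{\sigma\tau}$ otherwise. Define maps into $\mathbb F_p^s$ by
$$\xi_\sigma=(f_{\sigma\tau})_{\tau\in\Sigma},\qquad\zeta^e_\tau=(h^e_{\sigma\tau})_{\sigma\in\Sigma}.$$
The two lists share a form exactly when $(\sigma,\tau)\notin\Pi_e$. Thus $(\xi_\sigma,\zeta^e_\tau)$ has rank $2s$ if $(\sigma,\tau)\in\Pi_e$, and rank $2s-1$ otherwise.

Let $X=E\times\mathbb F_p^{2s}$, so that $n=|E|p^{2s}$. For $x=(e,z)$ with $e=(u,v)$, set
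$$R_1(x)=\{(u,\sigma,\xi_\sigma(z)):\sigma\in\Sigma\},\qquad R_2(x)=\{(v,\tau,\zeta^e_\tau(z)):\tau\in\Sigma\}.$$
Put $V=n|E|/(|A||B|)$.

Suppose that a labeling satisfies all the edges, and let each object follow the labels of its two endpoints. Then all nonempty cells are singletons, while the two clusterings use at most $|A|p^s$ and $|B|p^s$ clusters. Hence
$$\mathrm{VI}=2H(C_1,C_2)-H(C_1)-H(C_2)\ge\ln V.$$

Suppose instead that no labeling satisfies more than $\delta|E|$ edges, and take any compatible $C_1,C_2$. A nonempty cell determines an edge $e$ and a pair $(\sigma,\tau)$. Call it *good* if $(\sigma,\tau)\in\Pi_e$, and *bad* otherwise. There are at most $n$ good cells and, by the rank computation, at most $ns^2/p\le\delta n$ bad ones.

Let $\rho_{ij}=1/n$ on good cells and $\rho_{ij}=1/(\delta n)$ on bad cells, so that $\sum\rho_{ij}\le2$. Here and below, sums run over the nonempty cells. We use $\mathrm{VI}=H(C_1,C_2)-\mathrm{MI}$, then Gibbs' inequality for the joint entropy, and then Jensen's inequality:
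$$\mathrm{VI}\le\ln2+\sum_{i,j}\frac{n_{ij}}n\ln\frac{a_ib_j}{n\,n_{ij}\,\rho_{ij}}\le\ln2+\ln\sum_{i,j}\frac{a_ib_j}{n^2\rho_{ij}} .$$

By biregularity, each $u\in A$ is an endpoint for $n/|A|$ objects, and each $v\in B$ for $n/|B|$ objects. Let $\lambda_u$ and $\lambda_v$ be the distributions of the labels chosen by these objects. Grouping the cells by edge and labels, the last sum is at most
$$\frac n{|A||B|}\sum_{e=(u,v)\in E}\Big[\sum_{(\sigma,\tau)\in\Pi_e}\lambda_u(\sigma)\lambda_v(\tau)+\delta\Big]\le2\delta V .$$
The inequality holds because labels drawn independently from these distributions satisfy at most $\delta|E|$ edges in expectation. Thus $\mathrm{VI}\le\ln V-\ln(1/(4\delta))$, and the gap is unbounded as $\delta\to0$. □

## 5. The Rand Index and the Partition Distance

We now complete Table 1. For the Rand index, we enumerate sparse approximations of the optimal table, following the approach of Barman [4]. Here $k$ bounds the number of clusters of both clusterings.

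**Proposition 5.1.** *Let $d=1-\mathsf{Rand}$. For two evidential clusterings, both expectations are approximable with width $\epsilon$, in time $k^{O(1/\epsilon)}$ times a polynomial in the input size and $1/\epsilon$. Computing either one exactly is NP-hard, even for a rough and a hard clustering.*

*Proof.* By Lemma 2.1, it suffices to treat rough clusterings with error $O(\epsilon)$. Exhaustive search handles $n<1/\epsilon$, so let $n\ge1/\epsilon$.

Consider the polytope of tables $T=\frac1n\sum_xz_x$, where $z_x$ is a distribution on $R_1(x)\times R_2(x)$. Let $a,b$ denote the marginals of $T$, and let $D(T)=\|a\|^2+\|b\|^2-2\|T\|^2$. This is the average, over ordered pairs $(x,x')$, of the probability that independent draws from $z_x$ and $z_{x'}$ agree in exactly one coordinate. Assigning each object independently according to $z_x$ removes only the terms with $x=x'$. It thus gives an expected distance within $1/n$ of $D(T)$.

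Let $s=\lceil1/\epsilon\rceil$, and enumerate the at most $k^{2s}$ empirical distributions $\hat T$ of $s$ cells, with marginals $\hat a,\hat b$. For the lower bound, minimize the convex quadratic $D(T)+2\|T-\hat T\|^2$ over the polytope. For the upper bound, maximize the concave quadratic $D(T)-\|a-\hat a\|^2-\|b-\hat b\|^2$. Both problems take polynomial time.

The penalties are nonnegative. If $\hat T$ is sampled from an optimal table, their expectation at that table is at most $2/s$. So the best table found is within $2/s$ of the optimum.

For hardness, take an instance of exact cover by triples, and let $R(x)$ be the set of triples containing $x$. The maximum of $\sum_ia_i^2$ equals $3n$ exactly when an exact cover exists. This maximum is determined by $d_R^l$ when $G$ has one class, and by $d_R^u$ when $G$ consists of singletons. □

In particular, the exact algorithm for fuzzy clusterings in [9, Proposition 3.3] does not extend to evidential clusterings unless P = NP.

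**Proposition 5.2.** *Let $d=d_\pi$.*

1. *Against a hard clustering, $d_R^l$ is computable in polynomial time, and $\underline{\mathbb E}(d_M)$ has threshold $0$ but is #P-hard to compute exactly.*
2. *Unless NP ⊆ BPP, $\overline{\mathbb E}(d_M)$ has a positive threshold, even for a rough and a hard clustering.*
3. *Unless NP ⊆ BPP, $\underline{\mathbb E}(d_M)$ has threshold at least $1/e$ for two rough clusterings.*

*Proof.* (1) If cluster $i$ is matched to class $G_j$, it can receive all of $U_i\cap G_j$, independently of the other classes. The largest $\nu$ is therefore the maximum weight of a matching with weights $|U_i\cap G_j|$, and Lemma 2.1 applies.

For hardness, we use the fact that it is #P-hard to count the subsets of $Y$ that can be matched into $W$, in a bipartite graph with sides $Y,W$ [12]. Take objects $Y\cup\{x_0\}$, clusters $W\cup\{0\}$ and singleton classes. Put $x_0$ in cluster $0$. Give each $y\in Y$ mass $1/2$ on $\{0\}$ and mass $1/2$ on the set formed by $0$ and the neighbors of $y$.

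With singleton classes, $\nu$ is the number of nonempty clusters. Hence $\underline{\mathbb E}(d_M)$ determines the expected size of a maximum matching from a uniformly random $S\subseteq Y$ into $W$. Adding to $W$ a vertex adjacent to all of $Y$ raises this size by one exactly when $S$ could not be matched. Two evaluations thus give the count.

(2) Let the objects be the edges of a cubic graph, let $R(x)$ be the set of endpoints of $x$, and take singleton classes. Then $d_R^u=(n-\tau)/(n-1)$, where $\tau\ge n/3$ is the size of a minimum vertex cover. An interval of length $w$ determines $\tau$ within a factor $1+3w$, which is NP-hard for small enough $w$ [1].

(3) Given a set system covering $X$ and an integer $t$, let $R_1(x)$ consist of the sets containing $x$, and let $R_2(x)=\{1,\dots,t\}$. The largest $\nu$ is the largest number of objects covered by $t$ sets. For every $\epsilon>0$, it is NP-hard to distinguish whether this number is $n$ or at most $(1-1/e+\epsilon)n$ [15]. □

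## 6. Conclusion

In this article, we studied the complexity of the interval representation of distributional measures. Against a hard ground truth, and assuming NP ⊄ BPP, we found the exact limits of polynomial-time approximation for all nonnegative combinations of the two conditional entropies, and we showed that these limits disappear for NVI and NMI. Our algorithms keep the outer sampling loop of [9] and replace its inner loop by one optimization per sample. For the three base distances of [9], we also determined which expectations admit an additive approximation scheme and which admit a constant error.

The following problems remain open: 1) Finding the threshold of the lower expected variation of information between two soft clusterings, which lies in $[2,4\ln2]$; 2) Finding the positive thresholds for the partition distance; 3) Reducing the running time of the schemes for NVI and NMI; 4) Obtaining thresholds for the transport-theoretic measures when neither clustering is hard.
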